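# TRANSIENT GROWTH OF GAUSS-SEIDEL TECHNIQUES FOR SPATIAL PRICE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far Gauss-Seidel techniques can carry the flows away from a spatial price equilibrium before converging to it. The techniques use the same order at every sweep and are linearized at a strictly complementary equilibrium with positive slopes. We bound the growth of the error independently of the slopes. With $n$ origins and $n$ destinations, the worst growth factor is $n^{(1/2+o(1))n}$ for decomposition by origin, $n^{(1+o(1))n}$ for decomposition by O-D pair, and $n^{(2+o(1))n}$ over all block decompositions.

## RÉSUMÉ

Jusqu'où les méthodes de Gauss-Seidel peuvent-elles éloigner les flots d'un équilibre spatial avant d'y converger ? Pour un ordre fixe, après linéarisation en un équilibre strictement complémentaire à pentes positives, nous majorons la croissance de l'erreur indépendamment des pentes. Avec $n$ origines et $n$ destinations, le pire facteur vaut $n^{(1/2+o(1))n}$ par origines, $n^{(1+o(1))n}$ par paires O-D et $n^{(2+o(1))n}$ par blocs quelconques.

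## 1. INTRODUCTION

Crouzeix and Ferland [2] established the local linear convergence of the Gauss-Seidel techniques of [5]. Their convergence ratio is the euclidean or $\ell_1$ norm of an iteration matrix. This norm can exceed 1, so the flows may move away from the equilibrium before returning to it. We determine how large this excursion can be, and whether ill-conditioning can make it arbitrarily large on a given network.

The problem involves $m$ origins with increasing supply functions $S_i$, $\ell$ destinations with decreasing inverse demand functions $I_j$, and increasing transportation costs $c_{ij}$. Origins and destinations are called *markets*, and O-D pairs are called *routes*. With $d_i=\sum_jt_{ij}$ and $b_j=\sum_it_{ij}$, a flow $t\ge0$ is an equilibrium if

$$S_i(d_i)+c_{ij}(t_{ij})-I_j(b_j)\ge0,\quad\text{with equality when }t_{ij}>0. \tag{1.1}$$

Let $t^*$ be an equilibrium, $\Lambda$ its set of routes with positive flow, and $q=|\Lambda|\ge1$. Let $n\ge\max(m,\ell,2)$. Two assumptions are made throughout.

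$H_1$: The functions are twice continuously differentiable near the equilibrium, and (1.1) is strict outside $\Lambda$.

$H_2$: The *slopes* $w_i=S_i'(d_i^*)$, $w_j=-I_j'(b_j^*)$ and $c_e=c_{ij}'(t_{ij}^*)$, $e=(i,j)$, are positive.

Every set $\Lambda$ and every choice of positive slopes is realized by affine functions with suitable intercepts.

For $x\in\mathbb C^\Lambda$, let $\sigma_v(x)$ be the sum of the components of $x$ on the routes at market $v$. The reduced Hessian $R$ of the equivalent minimization problem is given by

$$x^HRx=\sum_{e\in\Lambda}c_e|x_e|^2+\sum_vw_v|\sigma_v(x)|^2 .$$

Partition $\Lambda$ into blocks, visited in the same order at every sweep. The blocks are single routes in the O-D pair decomposition, and the sets of routes leaving one origin in the decomposition by origin. Let $\Delta$ be the block lower triangular part of $R$, including the diagonal blocks, and let $U=R-\Delta$. By [2], near $t^*$ a sweep on the routes of $\Lambda$ is a continuously differentiable map whose derivative at $t^*$ is

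$$G=I-\Delta^{-1}R=-\Delta^{-1}U .$$

The spectral radius of $G$ is less than 1 because $R$ is positive definite. We study the *amplification ratio*

$$A=\sup_{k\ge0}\|G^k\|_1 . \tag{1.2}$$

For instance, with one origin of slope 1, two routes, and all other slopes small, one sweep sends the error $(0,1)$ to nearly $(-1,1)$.

Let $p_v$ be the number of blocks containing a route at $v$. Call $v$ a *hub* if $p_v\ge2$, and let $\mathcal H$ be the set of hubs. Under $H_1$ and $H_2$ we prove two results.

**i)** *For every partition, every order and all slopes,*

$$A\le3q^2\prod_{v\in\mathcal H}(11\,p_v). \tag{1.3}$$

**ii)** *Take the supremum of $A$ over all sets $\Lambda$, slopes and orders, with at most $n$ origins and $n$ destinations. Then*

$$\log\sup A=O(n\log\log n)+\begin{cases}\tfrac12\,n\log n&\text{for decomposition by origin,}\\ n\log n&\text{for decomposition by O-D pair,}\\ 2\,n\log n&\text{when all partitions are allowed.}\end{cases} \tag{1.4}$$

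*Blocks of at most two routes suffice in the last case.*

The usual convergence estimates, including the worst-case results of Sun and Ye [9], concern the objective value. For the flows they give $\|G^k\|_2\le\operatorname{cond}(R)^{1/2}$, which is unbounded on a fixed network. For general positive definite matrices there is no bound in terms of the dimension: if $R$ has rows $(1,a)$ and $(a,2a^2)$, then $G$ has an entry $-a$.

The closest results known to us are the bounds of Dikin, Stewart [8] and Todd [10] on a single weighted projection, uniform in the positive diagonal weights (see the survey [3]). Bobrovnikova and Vavasis [1] extended them to complex diagonal weights in a sector. Relation (1.3) gives such uniformity for arbitrarily long periodic products of weighted projections.

Two earlier ideas enter the proofs. Grouping weights at large gaps comes from Vavasis and Ye [11]. Obtaining a gain above 1 from passive circuits goes back to Epstein [4]; our examples connect such circuits in cascade, each a variant of the slowly converging example of [9].

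Section 2 treats the O-D pair decomposition and Section 3 the block decompositions. Section 4 interprets the ratios in terms of the original procedures.

## 2. O-D PAIR DECOMPOSITION

We first derive estimates (2.2), (2.6) and (2.7) for an arbitrary partition, since Section 3 also uses them. We assume $\mathcal H\ne\emptyset$; otherwise $G=0$ and $A=1$.

Let $|\lambda|>1$ and $\xi=\lambda/(\lambda-1)$, so that $\operatorname{Re}\xi>1/2$. For a unit coordinate vector $x^0$, the vector $x=(\lambda-1)(\lambda I-G)^{-1}x^0$ solves $(\xi R-U)x=(R-U)x^0$. Hence $u=x-x^0/\xi$ solves

$$(\xi R-U)u=-\lambda^{-1}Ux^0 . \tag{2.1}$$

It suffices to bound $u$, because

$$A\le3q^2K,\qquad K=2+\sup_{\lambda,x^0}\|u\|_\infty . \tag{2.2}$$

This follows from the argument of LeVeque and Trefethen [6]. An entry $\varphi$ of $(\lambda I-G)^{-1}$ is a quotient of polynomials of degree at most $q$. For such a function, Spijker's lemma [7] gives $\oint|\varphi'||d\lambda|\le2\pi q\max|\varphi|$ on any circle free of poles. On the circle $|\lambda|=1+1/(k+1)$ we have $|\varphi|\le K(k+1)$ and $|\lambda|^{k+1}\le3$. By Cauchy's formula and integration by parts, the corresponding entry of $G^k$ has modulus

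$$\frac1{2\pi(k+1)}\Big|\oint\lambda^{k+1}\varphi'(\lambda)\,d\lambda\Big|\le3qK ,$$

which proves (2.2). From now on $\lambda$ and $x^0$ are fixed.

For a hub $v$, let $y_v(x)\in\mathbb C^{p_v}$ list, in the order of the sweep, the contributions of the blocks to $\sigma_v(x)$. Then

$$z^HUx=\sum_{v\in\mathcal H}w_v\sum_{a<b}\overline{y_{va}(z)}\,y_{vb}(x). \tag{2.3}$$

Define

$$Q(x)=\sum_{v\in\mathcal H}w_v\|y_v(x)\|_2^2,\qquad E(x)=|\xi|\,x^HRx+Q(x).$$

Relation (2.3) gives $2\operatorname{Re}z^HUz\le z^HRz-Q(z)$, and therefore

$$\operatorname{Re}z^H(\xi R-U)z\ge\tfrac12Q(z). \tag{2.4}$$

For $F\subset\mathcal H$, let $\Pi_F$ be the $E$-orthogonal projection with kernel $\{z:y_v(z)=0\text{ for all }v\in F\}$. Write $f=\Pi_Fu$, $z=u-f$, and

$$P_F=\sum_{v\in\mathcal H\setminus F}w_vp_v\big(1+\|y_v(f)\|_1\big)^2 .$$

By (2.1),

$$z^H(\xi R-U)z=-\xi z^HRf+z^HUf-\lambda^{-1}z^HUx^0 .$$

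Orthogonality gives $|\xi|z^HRf=-\sum_{v\in\mathcal H}w_v\,y_v(z)^Hy_v(f)$. At each hub, the first term on the right thus involves the index pairs $a=b$, and the second the pairs $a<b$. Consequently

$$|z^H(\xi R-U)z|\le\sum_{v\in\mathcal H\setminus F}w_v\|y_v(z)\|_1\big(1+\|y_v(f)\|_1\big)\le\sqrt{Q(z)P_F}. \tag{2.5}$$

Together with (2.4), this yields $Q(z)\le4P_F$. Since $|z^HUz|\le\frac n2Q(z)$, it also yields $|\xi|z^HRz\le(2n+2)P_F$. Hence

$$Q(u-\Pi_Fu)\le4P_F,\qquad E(u-\Pi_Fu)\le8nP_F . \tag{2.6}$$

In particular $u=\Pi_{\mathcal H}u$.

To bound $\Pi_F$, we regard $E$ as the energy of an electrical network.

- Each market $v$ is joined to a ground node by an arc of resistance $|\xi|w_v$ carrying $\sigma_v(x)$.
- Each hub $v$ is joined to $p_v$ new nodes, its *ports*, by arcs of resistance $w_v$ carrying the components of $y_v(x)$.
- Each route $e$ has resistance $|\xi|c_e$ and carries $x_e$. At a hub it is attached to the port of its block.

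Orient the arcs from the ground through the origins to the destinations and back to the ground. The vectors $x$ are then exactly the circulations, and $\Pi_Fx$ is the circulation of least energy agreeing with $x$ on the port arcs of $F$.

Decompose the real and imaginary parts of $\Pi_Fx$ into simple cycles that follow the direction of the flow. Every cycle uses a port arc of $F$, since otherwise subtracting it would lower the energy. A cycle uses each route at most once, and at most two port arcs at any hub. As $\sqrt2<3/2$, it follows that, for every hub $v$,

$$\max\big\{2\|\Pi_Fx\|_\infty,\ \|y_v(\Pi_Fx)\|_1\big\}\le3\sum_{v'\in F}\|y_{v'}(x)\|_1 . \tag{2.7}$$

**Upper bound.** In the O-D pair decomposition, *each block contains at most one route at each hub*. We shall show that this property alone implies

$$A\le(C\log n)^n\,n^{|\mathcal H|/2} \tag{2.8}$$

for an absolute constant $C$.

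Each port arc is now in series with one route and can be merged with it. The resulting network has at most $2n+1$ nodes and $2n^2$ arcs. At a hub $v$, the routes have resistance at least $w_v$ and the ground arc has resistance at least $w_v/2$.

List the hubs by nonincreasing slope, and cut the list wherever the ratio of consecutive slopes exceeds $n$. This produces groups $V_1,\dots,V_T$. Let $g_s=|V_s|$, and let $W_s$ and $W_s'$ be the largest and smallest slopes in $V_s$. Then

$$W_s\le n^{g_s-1}W_s',\qquad W_{s+1}\le W_s'/n . \tag{2.9}$$

Put $F_0=\emptyset$, $F_s=V_1\cup\dots\cup V_s$, and

$$z^s=u-\Pi_{F_{s-1}}u,\qquad f^s=\Pi_{F_s}z^s,\qquad\beta_s=(P_{F_{s-1}}/W_s')^{1/2}.$$

The kernels of the projections are nested, so $\Pi_{F_s}u=f^1+\dots+f^s$. By (2.6),

$$\sum_{v\in V_s}\|y_v(z^s)\|_2^2\le4\beta_s^2,\qquad E(z^s)\le8nW_s'\beta_s^2 . \tag{2.10}$$

Since $z^s$ vanishes on the routes at $F_{s-1}$, (2.7) gives, for every hub $v$,

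$$\|f^s\|_\infty,\ \|y_v(f^s)\|_1\le6\sqrt{ng_s}\,\beta_s . \tag{2.11}$$

The main step is to remove the factor $\sqrt n$ from (2.11), on average over $s$, when $v\in V_{s+1}$. Fix $s<T$ and consider two partitions of the nodes.

- The *coarse classes* are the connected components for the arcs of resistance at most $n^3W_s$.
- The *fine classes* are the connected components for the arcs of resistance at most $n^{-3}W_{s+1}'$.

Give mass 1 to each market and mass $2n+1$ to the ground. In each coarse class choose a fine class of greatest mass, called its *core*. The ground lies in a core, and each hub of $F_s$ is a fine class by itself. Let $\nu_s$ be the number of markets outside the cores. We claim that

$$\|y_v(f^s)\|_1\le20\sqrt{g_s(1+\nu_s)}\,\beta_s\qquad\text{for }v\in V_{s+1}. \tag{2.12}$$

Indeed, delete the hubs of $F_s$ and their arcs. The remaining network $\mathcal N$ is connected through the ground. On $\mathcal N$, the flow $f^s$ has least energy among those with the same divergence $\delta$ as $z^s$. Set $\delta=0$ on $F_s$.

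This divergence comes only from the routes and ground arcs at $V_s$. At most $\nu_sg_s$ routes join $V_s$ to markets outside the cores. Hence (2.10) gives

$$\|\delta\|_1\le4\sqrt{ng_s}\,\beta_s,\qquad\sum_{v'\text{ outside the cores}}|\delta(v')|\le2\sqrt{\nu_sg_s}\,\beta_s .$$

The sum of $\delta$ over a coarse class is the net flow of $z^s$ on the arcs of $\mathcal N$ leaving that class. Arcs between coarse classes have resistance above $n^3W_s$, so the moduli of $z^s$ on all of them add up to at most

$$\big(2n^2E(z^s)/(n^3W_s)\big)^{1/2}\le4\beta_s .$$

Write $\delta=\delta'+\delta''$, where $\delta'$ equals $\delta$ outside the cores and concentrates the total of $\delta$ over each core at one of its nodes. The preceding estimates give

$$\|\delta'\|_1\le(4\sqrt{\nu_sg_s}+8)\beta_s .$$

The real and imaginary parts of the least-energy flow for $\delta'$ are acyclic and decompose into simple paths. This flow therefore contributes at most $\sqrt2\|\delta'\|_1$ to $\|y_v(f^s)\|_1$.

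The divergence $\delta''$ can be routed along spanning trees of the cores, on at most $2n$ arcs of resistance at most $n^{-3}W'_{s+1}$, each carrying at most $\|\delta\|_1$. Its least-energy flow thus has energy at most $2n^{-2}W_{s+1}'\|\delta\|_1^2$. There are at most $n$ routes at $v$, each of resistance at least $W'_{s+1}$. So this flow contributes at most $\sqrt{2/n}\,\|\delta\|_1\le6\sqrt{g_s}\,\beta_s$. Adding the two contributions proves (2.12).

Next we bound the numbers $\nu_s$. When a market is counted in $\nu_s$, its coarse class has at least twice the mass of its fine class. By (2.9), the coarse threshold at step $s+7$ does not exceed the fine threshold at step $s$. Masses lie between 1 and $4n+1$, so each market is counted at most $7\log_2(4n+1)$ times. Since $T\le2n$, the inequality of arithmetic and geometric means gives

$$\prod_{s<T}(1+\nu_s)\le\big(1+7\log_2(4n+1)\big)^{2n}. \tag{2.13}$$

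Finally, put $g_{T+1}=1$ and

$$B_s=1+\sum_{s'<s}6\sqrt{ng_{s'}}\,\beta_{s'},\qquad X_s=B_s+\beta_s .$$

By (2.11) and (2.12), the quantity $1+\|y_v(\Pi_{F_s}u)\|_1$ is at most $20\sqrt{g_s(1+\nu_s)}X_s$ on $V_{s+1}$, and at most $6\sqrt{ng_s}X_s$ on later groups. By (2.9), the slopes in these later groups add up to at most $W_{s+1}(g_{s+2}+2)/n$. Hence

$$P_{F_s}\le508\,nW_{s+1}\,g_sg_{s+1}g_{s+2}(1+\nu_s)X_s^2 .$$

Using (2.9) again and $B_{s+1}\le6\sqrt{ng_s}X_s$, we obtain

$$X_{s+1}\le30\,n^{g_{s+1}/2}\big(g_sg_{s+1}g_{s+2}(1+\nu_s)\big)^{1/2}X_s .$$

Moreover $X_1\le2n\cdot n^{g_1/2}$, $\prod_sg_s\le2^{2n}$, and $\|u\|_\infty\le B_{T+1}\le9nX_T$. Multiplying these inequalities and applying (2.13) and (2.2) proves (2.8). As $|\mathcal H|\le2n$, this is the upper bound in the second case of (1.4).

**Lower bound.** We first show that one market can amplify an oscillating error. A *stage* consists of a market $v$, an input, and $p+r$ controlled routes, where $1\le p\le r$.

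- The input is the total error on the other routes at $v$. It equals $J^k$ while the controlled routes are updated in sweep $k$, and we put $J^0=0$.
- The controlled errors $x_1,\dots,x_{p+r}$ start at zero. They are updated in this order, each so that $\gamma_ax_a+\sigma_v=0$, where $\gamma_a>0$.
- The output is $Y^k=x_1^k+\dots+x_p^k$.

Let $\sigma_a^k$ be the total error at $v$ after $a$ of these updates in sweep $k$, with $\sigma^0_a=0$. Then

$$\sigma_a^k=-\gamma_ax_a^k=\sigma_{a-1}^k+x_a^k-x_a^{k-1}\quad(a\ge1),\qquad\sigma_0^k=\sigma_{p+r}^{k-1}+J^k-J^{k-1}.$$

For bounded sequences and $|\zeta|<1$, write $\hat J=\sum_{k\ge1}J^k\zeta^k$, and similarly for the others. With $\eta=1-\zeta$ and $\Phi_a=\prod_{b\le a}(1+\eta/\gamma_b)^{-1}$, these relations give

$$\hat\sigma_a=\Phi_a\hat\sigma_0,\qquad\hat\sigma_0=\zeta\hat\sigma_{p+r}+\eta\hat J,\qquad\eta\hat Y=\hat\sigma_p-\hat\sigma_0 .$$

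It follows that

$$\hat Y=-\frac{1-\Phi_p}{1-\zeta\Phi_{p+r}}\,\hat J .$$

Choose $\eta=r^{-2}(\mathrm i+1/r)$ with $r\ge2$, so that $1-|\zeta|\ge1/(2r^3)$. Put $\psi=\sqrt{p/r}$ and $\gamma_a=r^{-2}/\alpha_a$, where

$$\alpha_a=\psi/p\quad(a\le p),\qquad\alpha_a=(2\pi-\psi)/r\quad(a>p).$$

Then $\log(1+\eta/\gamma_a)=\mathrm i\alpha_a+O(\alpha_a/r+\alpha_a^2)$, while $\sum\alpha_a=2\pi$ and $\sum\alpha_a^2=O(1/r)$. Uniformly in $p$, we get

$$\Phi_p=\exp(-\mathrm i\psi)+O(1/r),\qquad\zeta\Phi_{p+r}=1+O(1/r).$$

Also $|\zeta\Phi_{p+r}|<1$ and $r^{-1/2}\le\psi\le1$. Hence there is an absolute constant $\kappa>0$ such that, for all large $r$,

$$|\hat Y|\ge\kappa\sqrt{pr}\,|\hat J| . \tag{2.14}$$

We now connect stages so that each drives the next without being affected by it. Let $\epsilon>0$. Reserve $r+1$ *flat* markets on each side, with slope $\epsilon^{3n}$. Arrange the other markets in a chain $v_1,\dots,v_{L+1}$, alternating between origins and destinations, so that $L=2n-2r-3$. Give $v_s$ the slope $\epsilon^s$.

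For $s\le L$, the controlled routes of $v_s$ are one route to $v_{s+1}$ (thus $p=1$) and $r$ routes to the first $r$ flat markets of the opposite side. Their slopes are $\gamma_a\epsilon^s$. A *starting route* of slope 1 joins $v_1$ to the last flat market of the opposite side. The initial error is 1 on this route and 0 elsewhere.

Number the chain markets first on each side, and use the lexicographic order of the routes. At $v_s$, the route from $v_{s-1}$ then precedes the controlled routes, which come in the required order. At $v_1$ the starting route comes last.

Divide the equation of each controlled route of $v_s$ by $\epsilon^s$ and let $\epsilon\to0$. Its update tends to the rule $\gamma_ax_a+\sigma_{v_s}=0$. The update of the starting route tends to resetting its error to zero. In the limit, therefore, the first stage has $\hat J=\zeta$, and the output of each stage is the input of the next.

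Each limiting iterate is a limit of iterates of admissible problems, so its $\ell_1$ norm is at most $\sup A$, which is finite by (2.8). The last output thus satisfies $|\hat Y|\le|\zeta|(1-|\zeta|)^{-1}\sup A$. By (2.14),

$$\sup A\ge\frac{(\kappa\sqrt r)^L}{2r^3}. \tag{2.15}$$

Taking $r=\lfloor n/\log n\rfloor$ completes the proof of the second case of (1.4).

## 3. BLOCK DECOMPOSITION

We first prove (1.3) for an arbitrary partition. Number the hubs $1,\dots,|\mathcal H|$ so that $\theta_v=w_vp_v$ is nonincreasing, and put

$$M_k=1+3\sum_{v\le k}\|y_v(u)\|_1 .$$

Given $k<|\mathcal H|$, choose $k'$ maximizing $2^v\theta_v$ over $v>k$, and let $g=k'-k$. Then $\sum_{v>k}\theta_v\le2^g\theta_{k'}$.

Take $F=\{1,\dots,k\}$ and $z=u-\Pi_Fu$. By (2.7), $1+\|y_v(\Pi_Fu)\|_1\le M_k$ at every hub. Hence (2.6) gives $Q(z)\le4\cdot2^g\theta_{k'}M_k^2$. For $k<v\le k'$ we have $\theta_v\ge\theta_{k'}$, and so

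$$\|y_v(u)\|_1\le M_k+p_v\big(Q(z)/\theta_v\big)^{1/2}\le(1+2^{1+g/2}p_v)M_k .$$

Since every $p_v\ge2$, the sum of these $g$ numbers $p_v$ is at most their product, and $1+3g\le2^g\prod p_v$. Therefore

$$M_{k'}\le\Big(1+3g+6\cdot2^{g/2}\sum_{k<v\le k'}p_v\Big)M_k\le M_k\prod_{k<v\le k'}(11\,p_v).$$

Starting from $M_0=1$ and repeating, we obtain $M_{|\mathcal H|}\le\prod_{v\in\mathcal H}(11p_v)$. Because $u=\Pi_{\mathcal H}u$, (2.7) gives $\|u\|_\infty\le M_{|\mathcal H|}/2$. Now (1.3) follows from (2.2).

As $p_v\le n$ and $|\mathcal H|\le2n$, this proves the upper bound in the third case of (1.4). In the decomposition by origin, only destinations can be hubs, and each block has at most one route at each of them. Hence (2.8) applies with $|\mathcal H|\le n$ and proves the upper bound in the first case.

For the lower bounds we use blocks to connect chain markets lying on the same side. Join $v_s$ and $v_{s+1}$ to a *relay*, that is, a market $\rho$ of slope 1 on the opposite side. Give the two routes the slopes $\gamma\epsilon^s$ and $\epsilon^{3n}$, and place them in one block. Their errors $x,x'$ are updated by solving

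$$\gamma\epsilon^sx+\epsilon^s\sigma_{v_s}+\sigma_\rho=0,\qquad\epsilon^{3n}x'+\epsilon^{s+1}\sigma_{v_{s+1}}+\sigma_\rho=0 .$$

Replace the first equation by the difference of the two, divided by $\epsilon^s$. As $\epsilon\to0$, the system tends to the nonsingular system

$$\gamma x+\sigma_{v_s}=0,\qquad\sigma_\rho=0 . \tag{3.1}$$

All errors at $\rho$ start at zero. By induction on the updates, every such block satisfies $x'=-x$, even when several blocks share a relay. The block therefore acts as a controlled route of $v_s$ that passes its error, with reversed sign, to the input of $v_{s+1}$.

In the two constructions below, the slopes of the chain markets, their routes to flat markets, and the starting route are as in Section 2.

For decomposition by origin, let $L=n-r-1$ and let $v_1,\dots,v_{L+1}$ be destinations. Origin $s\le L$ is the relay between $v_s$ and $v_{s+1}$, and the last $r+1$ origins are flat. Visit the origins in numerical order. In the limit, the block of a flat origin separates into the individual rules $\gamma_ax_a+\sigma_{v_s}=0$, because its routes lead to distinct destinations. We obtain $L$ stages with $p=1$, so (2.15) holds with this value of $L$.

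For blocks of at most two routes, reserve on each side $r+1$ flat markets and two sets of $r$ relays. The chain consists of the remaining origins followed by the remaining destinations, so that $L=2n-6r-3$. Join consecutive chain markets of the same side through $r$ relays, using the two sets alternately so that no route is used twice. Join the last origin of the chain directly to its first destination. Routes not incident to a relay form blocks by themselves.

Visit these blocks stage by stage, in the order prescribed within each stage, and visit the starting route last. One stage has $p=1$ and all the others have $p=r$. For large $r$, the argument for (2.15) gives

$$\sup A\ge\frac{(\kappa r)^{L-1}}{2r^3}. \tag{3.2}$$

With $r=\lfloor n/\log n\rfloor$, these two constructions supply the remaining lower bounds in (1.4).

## 4. AMPLIFICATION RATIOS

The number $A$ also describes the nonlinear procedures on the routes of $\Lambda$. Choose $k_0$ with $\|G^{k_0}\|_1<1/2$. Near $t^*$, every $k_0$ sweeps reduce the distance to $t^*$, and each of the first $k_0$ iterates agrees with its linearization to first order. Hence

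$$\limsup_{t^0\to t^*}\ \sup_{k\ge0}\frac{\|t^k-t^*\|_1}{\|t^0-t^*\|_1}=A .$$

The $\ell_1$ and euclidean matrix norms differ by a factor of at most $\sqrt q\le n$. Thus (1.4) holds for both norms considered in [2].

The local analysis of [2] takes place in a neighborhood where the flows on $\Lambda$ stay positive. For affine functions, and the procedure restricted to $\Lambda$, we can now measure how close to $t^*$ one must start. The iteration is then exactly linear while the flows are positive, and they remain so whenever

$$\|t^0-t^*\|_1<A^{-1}\min_{e\in\Lambda}t_e^* .$$

By (1.3), this provides a radius independent of the slopes.

Conversely, take one of the examples above with $t^*_e=1$ on $\Lambda$. Some power of $G$ has an entry of modulus at least $A/q$. Changing one initial flow by $q/A$, with the appropriate sign, therefore eventually drives a flow to zero. For the O-D pair decomposition, a perturbation of size $n^{-(1+o(1))n}$ can thus close a route that carries one unit at equilibrium.

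Large degrees are not needed for exponential growth. Fix a large $r$ with $\kappa\sqrt r\ge2$, and give each stage of Section 2 its own flat markets. The network is then a tree of bounded degree, and the supremum of $A$ over its slopes is at least $2^L/(2r^3)$. By (1.3), growth on networks of bounded degree is at most exponential in the number of markets. All these examples use widely separated slopes, and they make no prediction about typical data.

It was observed in [2] that the effect of blocks on the rate of convergence depends on how they are chosen. Relation (1.4) quantifies this dependence for transient growth: grouping the routes by origin halves the worst-case exponent, while an unfavorable grouping in pairs doubles it. We have not treated degenerate equilibria or orders that change between sweeps.
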